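\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Sph}{\mathcal{S}^{n-1}}

\title{Orders of convergence of RLT and Lasserre-type hierarchies for the generalized moment problem without dual attainment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the generalized moment problem (GMP) over the simplex and the sphere, with $m$ constraints of degree $d$ in $n$ variables. Assuming a dual optimal solution exists, Kirschner and de Klerk bounded the error at level $r$ by $O(1/r)$ for an RLT-type linear programming hierarchy on the simplex, and by $O(1/r^2)$ for the Lasserre hierarchy on the sphere. We remove this assumption. On the simplex we prove that, for \emph{every} feasible instance, the error either vanishes for large $r$ or equals $(c+o(1))r^{-\theta}$, where $c>0$ and $\theta\ge(12d)^{-mn}$ is rational. For rational data, finite convergence is decidable and $\theta$ is computable. On the sphere we obtain the rate $O(r^{-4(12d)^{-mn}})$ for every feasible instance, and we show that the exact order of convergence exists under an interior condition. In both settings every positive rational order occurs, and the worst exponent is $d^{-(1+o(1))mn}$ as $d$ and $n/m$ grow.
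\end{abstract}

\section{Introduction}

Let $K\subset\R^n$ be compact, let $\mathcal M(K)_+$ be the cone of positive finite Borel measures on $K$, and write $[m]=\{1,\dots,m\}$. We are interested in the generalized moment problem (GMP)
\begin{equation}\label{primal}
\val:=\min_{\mu\in\mathcal M(K)_+}\left\{\int_K f_0\dd\mu \;:\; \int_K f_i\dd\mu=b_i\ \ \forall i\in[m],\quad \mu(K)\le1\right\}.
\end{equation}
Here $n\ge2$, $m\ge0$, and $K$ is one of the sets
\[
\Delta_{n-1}=\{\x\in\R^n_+: x_1+\dots+x_n=1\},\qquad \Sph=\{\x\in\R^n:\norm{\x}_2=1\}.
\]
The $f_i$ are forms of degree $d\ge1$, with $d$ even if $K=\Sph$. \emph{Our only standing assumption is that \eqref{primal} is feasible.}

Kirschner and de Klerk \cite{KdK} analyzed two hierarchies of lower bounds on $\val$. The first consists of linear programs (LPs) on the simplex, based on the Reformulation-Linearization Technique (RLT), and extends the P\'olya hierarchy of \cite{PTAS}. The second is Lasserre's hierarchy \cite{Las08} of semidefinite programs (SDPs) on the sphere. Write $e_r$ for the error at level $r$. They proved $e_r=O(1/r)$ and $e_r=O(1/r^2)$, respectively, provided the dual of \eqref{primal} has an optimal solution. The second rate rests on a theorem of Fang and Fawzi \cite{FF}. It becomes $O(1/r^4)$ if one uses the recent bounds of Blomenhofer et al.\ \cite{BGH} instead; see also \cite{ZG}. Gamertsfelder and Mourrain \cite{GM} treat general sets and countably many constraints, again assuming dual attainment. A framework for deriving such rates is given in \cite{STL}, and sufficient conditions for attainment in \cite{HMS}. For polynomial optimization, generic and average-case rates are studied in \cite{BR,BKS}.

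The bounds of \cite{KdK,GM} say nothing when the dual optimum is not attained, and they do not determine the order of convergence of a given instance. Our main result, Theorem~\ref{LPthm}, settles both points on the simplex. For every feasible instance, either $e_r=0$ for all large $r$, or
\begin{equation}\label{law}
e_r=(c+o(1))\,r^{-\theta}\qquad\text{with } c>0,\quad\theta\in\mathbb Q,\quad\theta\ge(12d)^{-mn}.
\end{equation}
The main step is to show that the relaxations, although their size is unbounded, are interlaced with a single semialgebraic family of convex sets, up to an arbitrarily small relative change of the level. On the sphere, Theorem~\ref{SDPthm} gives $e_r=O(r^{-4(12d)^{-mn}})$ for every feasible instance. It also shows that $\log e_r/\log r$ has a limit if $b$ is an interior point of the set of feasible right-hand sides.

\textbf{Outline of the paper.} Section~\ref{notation} fixes notation, and section~\ref{duality} provides a substitute for dual attainment. We prove \eqref{law} in section~\ref{simplex} and turn to the sphere in section~\ref{sphere}. In section~\ref{examples} we show that every positive rational order occurs, that our bounds on the exponents are essentially tight, and that \eqref{law} can fail on the sphere. Section~\ref{conclusion} relates \eqref{law} to the $O(1/r)$ bound of \cite{KdK}.

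\subsection{Notation}\label{notation}

We write $\R[\x]_r$ for the polynomials of degree at most $r$, and $\Sigma_r$ for the sums of squares of elements of $\R[\x]_r$. We set $\norm p=\max_K|p|$. The falling factorial is $(a)_k=a(a-1)\cdots(a-k+1)$. For $a\in\R^n_+$ and $\beta\in\N^n$ let $|a|=\sum_ia_i$ and $(a)_\beta=\prod_i(a_i)_{\beta_i}$. Constants $C>0$ may change from line to line and may depend on the instance, but never on $r$.

Both hierarchies have the form
\begin{equation}\label{relax}
\underline f^{(r)}=\min\{L(f_0): L\in\LL_r,\ L(f_i)=b_i\ \forall i\in[m]\},\qquad e_r=\val-\underline f^{(r)}.
\end{equation}
The compact convex sets $\LL_r$ of linear functionals are recalled in sections \ref{simplex} and \ref{sphere}. They contain the integration functionals of all measures of mass at most one, and $e_r\ge0$ is nonincreasing in $r$. We put
\[
\kappa=1\ \text{ if }K=\Delta_{n-1},\qquad \kappa=4\ \text{ if }K=\Sph,\qquad \ell=(12d)^n.
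\]
By the Tarski--Seidenberg theorem, sets defined by first-order formulas over $\R$ are semialgebraic. We need two more facts from real algebraic geometry.

\begin{thm}[see, e.g., \cite{BCR}]\label{puiseux}
A semialgebraic function $E:(s_0,\infty)\to\R_+$ either vanishes for all large $s$, or satisfies $E(s)=(c+o(1))s^{-\theta}$ as $s\to\infty$ for some $c>0$ and $\theta\in\mathbb Q$.
\end{thm}

\begin{thm}[Kurdyka and Spodzieja \cite{KS}]\label{loj}
Let $F:\R^n\to\R^k$ be a polynomial map of degree at most $d$. Every zero of $F$ has a neighborhood on which $\dist(\x,F^{-1}(0))^{d(6d-3)^{n-1}}\le C\norm{F(\x)}_2$ for some $C$.
\end{thm}

If $F$ has a zero, an inequality of this form therefore holds on every compact set.

\subsection{Duality without attainment}\label{duality}

Let $f_y=f_0-\sum_{i=1}^my_if_i$. There is no duality gap \cite[Theorem 1.3]{Las09}, that is,
\begin{equation}\label{dual}
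\val=\sup\{y^Tb-t:\ (y,t)\in\R^m\times\R_+,\ f_y+t\ge0\text{ on }K\}.
\end{equation}
Two of our statements use the interior condition
\begin{equation}\label{slater}
b\in\operatorname{int}\conv\big(\{0\}\cup\{(f_1(\x),\dots,f_m(\x)):\x\in K\}\big),
\end{equation}
which is vacuous for $m=0$. Under \eqref{slater}, the set $\mathcal Y$ of dual feasible pairs with $y^Tb-t\ge\val-1$ is compact. Indeed, if the convex hull contains the ball of radius $\rho$ about $b$, then dual feasibility gives $t+\norm{f_0}\ge y^Tb+\rho\norm y_2$. On $\mathcal Y$ this bounds $y$, and hence $t$. In particular, \eqref{slater} implies dual attainment.

In general we use the following stability estimate. Its proof follows the facial reduction scheme of Borwein and Wolkowicz \cite{BW}, as applied to conic error bounds by Sturm \cite{Sturm} and Louren\c co \cite{Lou}.

\begin{lemma}\label{stable}
There is a constant $C$ with the following property. If $\delta\in[0,1]$ and $\mu\in\mathcal M(K)_+$ satisfy $\mu(K)\le1$ and $|\int f_i\dd\mu-b_i|\le\delta$ for all $i\in[m]$, then $\int f_0\dd\mu\ge\val-C\delta^{1/\ell^m}$.
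\end{lemma}

\begin{proof}
All $f_i$ vanish at the origin. Placing the missing mass there, we work with probability measures on $Z_0=K\cup\{0\}$. Let $H$ be the span of the polynomials $f_i-b_i$, $i\in[m]$. As long as possible, choose $h_j\in H$ that is nonnegative but not identically zero on $Z_{j-1}$, and set $Z_j=\{\x\in Z_{j-1}:h_j(\x)=0\}$. The $h_j$ are linearly independent, so this stops after $J\le m$ steps. By induction every feasible measure is concentrated on $Z_j$, so $Z_j\neq\emptyset$. Write $d_j(\x)=\dist(\x,Z_j)$. We claim that
\begin{equation}\label{step}
d_j(\z)\le C\,h_j(\z)^{1/\ell}\qquad\forall\z\in Z_{j-1}.
\end{equation}
This is clear at the isolated point $\z=0$, and it follows by compactness if $Z_j\cap K=\emptyset$. Otherwise, on the sphere, apply Theorem~\ref{loj} to $(\norm\x_2^2-1,h_1,\dots,h_j)$. On the simplex, first substitute $(x_1^2,\dots,x_n^2)$ for $\x$ in the $h_i$. This substitution is a Lipschitz map of the sphere onto the simplex, and the resulting exponent is $2d(12d-3)^{n-1}\le\ell$.

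For $\x\in Z_0$ let $\z$ be a nearest point of $Z_{j-1}$. Then $0\le h_j(\z)\le h_j(\x)+Cd_{j-1}(\x)$, and \eqref{step} gives
\[
d_j(\x)\le d_{j-1}(\x)+C\big(h_j(\x)+Cd_{j-1}(\x)\big)^{1/\ell}.
\]
Put $u_j=\int d_j\dd\mu$, so that $u_0=0$. Since $|\int h_j\dd\mu|\le C\delta$, Jensen's inequality yields $u_j\le u_{j-1}+C(\delta+u_{j-1})^{1/\ell}$. Hence $u_J\le C\delta^{1/\ell^J}$.

All feasible measures are concentrated on $Z_J$, so the minimax theorem gives $\val=\sup_{h\in H}\min_{Z_J}(f_0-h)$. Since the construction has stopped, each $h\in H$ that is not identically zero on $Z_J$ takes a positive value there. Thus $\min_{Z_J}(f_0-h)\to-\infty$ as $h|_{Z_J}$ tends to infinity in the finite-dimensional space $H|_{Z_J}$, and the supremum is attained at some $h$. Then $f_0\ge\val+h-Cd_J$ on $Z_0$. Integrating against $\mu$ completes the proof.
\end{proof}

\begin{lemma}\label{transfer}
Suppose that, for all large $r$,
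\begin{equation}\label{uniform}
L(p)\ge-Cr^{-\kappa}\norm p\quad\text{for all $L\in\LL_r$ and all forms $p$ of degree $d$ with $p\ge0$ on $K$.}
\end{equation}
Then every $L\in\LL_r$ admits $\mu\in\mathcal M(K)_+$ with $\mu(K)=L(1)$ and $|L(p)-\int p\dd\mu|\le2Cr^{-\kappa}\norm p$ for all forms $p$ of degree $d$. Moreover $e_r=O(r^{-\kappa/\ell^m})$, and $e_r=O(r^{-\kappa})$ if \eqref{dual} is attained.
\end{lemma}

\begin{proof}
By the minimax theorem,
\[
\min_{\mu(K)=L(1)}\ \max_{\norm p\le1}\Big(\int p\dd\mu-L(p)\Big)=\max_{\norm p\le1}\,-L\big(p-\min_Kp\big)\le2Cr^{-\kappa},
\]
where we applied \eqref{uniform} to $p-\min_Kp$ after homogenizing the constant. For an optimal $L$ in \eqref{relax}, Lemma~\ref{stable} now applies with $\delta=O(r^{-\kappa})$ and gives the first rate. The second is the argument of \cite{KdK}: if $(y,t)$ is dual optimal, then $\val-L(f_0)\le-L(f_y+t)=O(r^{-\kappa})$.
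\end{proof}

\section{The RLT hierarchy over the simplex}\label{simplex}

Let $K=\Delta_{n-1}$ and $r\ge d$. The LP hierarchy of \cite{KdK} is \eqref{relax}, where $\LL_r$ consists of the linear functionals on $\R[\x]_r$ with
\[
L(1)\le1,\qquad L(\x^\beta)\ge0\quad(|\beta|\le r),\qquad L(\x^\beta)=L\Big(\x^\beta\sum_ix_i\Big)\quad(|\beta|<r).
\]
Its value depends only on the set $M_r=\{(L(\x^\beta))_{|\beta|=d}:L\in\LL_r\}$. Restricting functionals shows that $M_{r+1}\subseteq M_r$. For $a\in\R_+^n$ with $|a|\ge d$ define
\[
v(a)=\left(\frac{(a)_\beta}{(|a|)_d}\right)_{|\beta|=d}.
\]
Our first lemma is the dual form of a classical formula for P\'olya coefficients, cf.\ \cite{PR,PTAS}. The functionals in it are moments of multivariate hypergeometric sampling, cf.\ \cite{dKLS}.

\begin{lemma}\label{vertices}
For $\alpha\in\N^n$ with $|\alpha|=r$ let $L_\alpha(\x^\beta)=(\alpha)_\beta/(r)_{|\beta|}$. Then $\LL_r$ is the convex hull of $0$ and the $L_\alpha$. Hence $M_r=\conv(\{0\}\cup\{v(\alpha):\alpha\in\N^n,\ |\alpha|=r\})$.
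\end{lemma}

\begin{proof}
We have $L_\alpha\in\LL_r$ because $\sum_i(\alpha)_\beta(\alpha_i-\beta_i)=(\alpha)_\beta(r-|\beta|)$. Conversely, for $L\in\LL_r$ put $\omega_\alpha=\binom r\alpha L(\x^\alpha)\ge0$. Then
\[
L(\x^\beta)=L\Big(\x^\beta\big(\textstyle\sum_ix_i\big)^{r-|\beta|}\Big)=\displaystyle\sum_{|\alpha|=r,\ \alpha\ge\beta}\binom{r-|\beta|}{\alpha-\beta}L(\x^\alpha)=\sum_{|\alpha|=r}\omega_\alpha L_\alpha(\x^\beta).
\]
Taking $\beta=0$ gives $\sum_\alpha\omega_\alpha=L(1)\le1$.
\end{proof}

Expanding the falling factorials, we find for forms $p$ of degree $d$, uniformly in $\alpha$,
\begin{equation}\label{expansion}
L_\alpha(p)=p\Big(\frac\alpha r\Big)-\frac1r(\mathcal Ap)\Big(\frac\alpha r\Big)+O\Big(\frac{\norm p}{r^2}\Big),\qquad
\mathcal Ap:=\frac12\sum_{i=1}^nx_i\frac{\partial^2p}{\partial x_i^2}-\binom d2p.
\end{equation}
In particular, \eqref{uniform} holds with $\kappa=1$.

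The integrality of $\alpha$ prevents $M_r$ from depending semialgebraically on $r$. We will drop it for the \emph{large} coordinates of $\alpha$. The tool is the next lemma, which imitates a binomial distribution with a non-integer number of trials.

\begin{lemma}\label{thinning}
Let $\eta\in(0,1)$ and $q=1-\eta/2$. There is a positive integer $D=D(d,\eta)$ such that for every real $a\ge D$ some random variable $X$ with values in $\N\cap[(1-\eta)a,a]$ satisfies
\[
\E\,(X)_k=q^k(a)_k\qquad(k=0,\dots,d).
\]
\end{lemma}

\begin{proof}
Define a linear functional $\Lambda_a$ on $\R[\zeta]_d$ by $\Lambda_a((\zeta)_k)=q^k(a)_k$. Write $a=N+u$ with $N\in\N$ and $u\in[0,1)$. Let $Y$ be binomially distributed with parameters $N$ and $q$, so that $\E(Y)_k=q^k(N)_k$. Vandermonde's identity $(\zeta+\zeta')_k=\sum_j\binom kj(\zeta)_j(\zeta')_{k-j}$ shows that
\begin{equation}\label{convolution}
\Lambda_a(g)=\E\,\Lambda_u\big(g(Y+\cdot)\big)\qquad\forall g\in\R[\zeta]_d.
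\end{equation}
Put $V=Nq(1-q)$, $z(\zeta)=(\zeta-Nq)/\sqrt V$ and $W=z(Y)$. As $a\to\infty$, the variable $W$ tends in distribution to a standard Gaussian, and each of its moments stays bounded. The numbers $\Lambda_u(\zeta^j)$ are bounded as well. So \eqref{convolution} gives, for $k\le d$,
\[
\Lambda_a(z^k)=\sum_{j=0}^k\binom kj\E[W^{k-j}]\,V^{-j/2}\Lambda_u(\zeta^j)=\E[W^k]+o(1).
\]
Let $A$ be the event $Y\ge(1-\eta)a$. Since $q>1-\eta$, we have $|W|\ge\sqrt a/C$ outside $A$ for large $a$. As the moments of $W$ are bounded, it follows that
\[
\varepsilon_k:=\Lambda_a(z^k)-\E[W^k\mathbf 1_A]\to0\qquad(k=0,\dots,d).
\]
The matrix $G=(\E[W^{j+k}\mathbf 1_{|W|\le1}])_{j,k=0}^d$ converges to its Gaussian counterpart, which is positive definite. Hence $\lambda=G^{-1}\varepsilon\to0$. For large $a$, the polynomial $\varphi(w)=\sum_{j=0}^d\lambda_jw^j$ thus satisfies $|\varphi|\le1$ on $[-1,1]$, and the event $|W|\le1$ is contained in $A$. Therefore the numbers
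\[
\pi_i=\mathbb P(Y=i)\Big(\mathbf 1_{i\ge(1-\eta)a}+\varphi(z(i))\mathbf 1_{|z(i)|\le1}\Big)\qquad(i=0,\dots,N)
\]
are nonnegative and vanish for $i<(1-\eta)a$. By construction $\sum_i\pi_iz(i)^k=\Lambda_a(z^k)$ for $k=0,\dots,d$. The case $k=0$ says that $\pi$ is a probability distribution. Since the $z^k$ span $\R[\zeta]_d$, a variable $X$ with this distribution has the required moments.
\end{proof}

\subsection{Convergence analysis}

Fix $\eta\in(0,1)$ and let $q$ and $D$ be as in Lemma~\ref{thinning}. Put $T=\{0,1,\dots,D\}\cup[D,\infty)$, and define for real $s\ge d$
\[
\mathcal N_s=\conv\big(\{0\}\cup\{v(a):a\in T^n,\ |a|\ge s\}\big).
\]
By Carath\'eodory's theorem, the set $\{(s,z):z\in\mathcal N_s\}$ is semialgebraic.

\begin{prop}\label{sandwich}
For every integer $r$ with $d\le r\le(1-\eta)(s-nD)$ we have $M_{\lceil s\rceil}\subseteq\mathcal N_s\subseteq M_r$.
\end{prop}

\begin{proof}
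The first inclusion follows from Lemma~\ref{vertices}, as $\N\subset T$. For the second, let $a\in T^n$ with $|a|\ge s$. Choose independent variables $X_1,\dots,X_n$ as follows. If $a_i\ge D$, take $X_i$ from Lemma~\ref{thinning}. Otherwise $a_i$ is an integer, and we let $X_i$ be binomial with parameters $a_i$ and $q$. The vector $X$ takes finitely many values in $\N^n$, and always
\[
|X|\ge(1-\eta)(|a|-nD)\ge r.
\]
By independence, $\E(X)_\beta=q^d(a)_\beta$ whenever $|\beta|=d$. The identity $\sum_{|\beta|=d}\binom d\beta(a)_\beta=(|a|)_d$ then gives $\E(|X|)_d=q^d(|a|)_d$. The factors $q^d$ cancel in the quotient, so
\[
v(a)=\frac{\E\big[(|X|)_d\,v(X)\big]}{\E\big[(|X|)_d\big]}.
\]
This is a convex combination of points $v(X)\in M_{|X|}\subseteq M_r$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{LPthm}
Let $K=\Delta_{n-1}$ and let \eqref{primal} be feasible. Then either $e_r=0$ for all large $r$, or
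\[
e_r=(c+o(1))\,r^{-\theta}\qquad(r\to\infty)
\]
for some $c>0$ and some rational $\theta$. Moreover:
\begin{enumerate}
\item[(a)] $\theta\ge(12d)^{-mn}$, and $\theta\ge1$ if \eqref{dual} is attained;
\item[(b)] for fixed $n$ and $d$, only finitely many values of $\theta$ occur;
\item[(c)] there is an algorithm which, for rational data, decides which alternative holds and computes $\theta$.
\end{enumerate}
\end{thm}

\begin{proof}
For $\eta\in(0,1)$ and large $s$ define
\[
E_\eta(s)=\val-\inf\{\langle f_0,z\rangle:z\in\mathcal N_s,\ \langle f_i,z\rangle=b_i\ \forall i\in[m]\},
\]
where forms are identified with their coefficient vectors. This function is semialgebraic. By Proposition~\ref{sandwich} it is finite and nonnegative, and for large $r$
\begin{equation}\label{interlace}
E_\eta\Big(\frac r{1-\eta}+nD\Big)\le e_r\le E_\eta(r).
\end{equation}
Suppose $e_r$ is not eventually zero. Then neither is $E_\eta$, so Theorem~\ref{puiseux} gives $E_\eta(s)=(c_\eta+o(1))s^{-\theta}$ with $c_\eta>0$ and $\theta\in\mathbb Q$. By \eqref{interlace},
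\[
(1-\eta)^\theta c_\eta\le\liminf_{r\to\infty}r^\theta e_r\le\limsup_{r\to\infty}r^\theta e_r\le c_\eta.
\]
In particular $e_r=\Theta(r^{-\theta})$, so $\theta$ does not depend on $\eta$. The ratio of the upper to the lower limit is at most $(1-\eta)^{-\theta}$ for every $\eta$, and hence equals one. This proves the first assertion. Part (a) follows from \eqref{expansion} and Lemma~\ref{transfer}.

For (b), fix $\eta=1/2$ and delete redundant constraints, so that $m\le\binom{n+d-1}d$. For each such $m$, the graph of $E_\eta$ is defined by one first-order formula with the data as free variables. Eliminate its quantifiers. Since a graph has empty interior, we obtain $B=B(n,d)$ such that every instance satisfies $Q(s,E_\eta(s))=0$ for some nonzero polynomial $Q$ of degree at most $B$. Two distinct monomials $s^iE_\eta^j$ and $s^{i'}E_\eta^{j'}$ of $Q$ must have the same order of growth. Thus $\theta=(i-i')/(j-j')$ lies in a finite set.

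For (c), again take $\eta=1/2$. For a given $D$, the conclusion of Lemma~\ref{thinning} for all $a\in[D,2D]$ is a first-order sentence. It implies the conclusion for all $a\ge D$: write $a$ as a sum of numbers in $[D,2D]$, add independent variables, and use Vandermonde's identity. So Tarski's decision procedure finds a valid $D$ by trying $D=1,2,\dots$ in turn. It then decides whether $E_\eta$ is eventually zero, which by \eqref{interlace} is equivalent to finite convergence. If not, we enumerate the rationals $\theta$ until $s^\theta E_\eta(s)$ has a finite positive limit, which is again a first-order condition.
\end{proof}

\section{The Lasserre hierarchy over the sphere}\label{sphere}

Now let $K=\Sph$ and $2r\ge d$. The Lasserre hierarchy is \eqref{relax}, where $\LL_r$ consists of the linear functionals on $\R[\x]_{2r}$ with
\[
L(1)\le1,\qquad L\ge0\text{ on }\Sigma_r,\qquad L(\x^\beta)=L(\x^\beta\norm\x_2^2)\quad(|\beta|\le2r-2).
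\]
The last condition says that $L(p)$ depends only on the values of $p$ on the sphere. Let $\Sigma_r(K)$ be the set of polynomials that agree on $K$ with an element of $\Sigma_r$. The dual SDP is strictly feasible (take $t$ large), so
\begin{equation}\label{sdpdual}
\underline f^{(r)}=\sup\{y^Tb-t:\ t\ge0,\ f_y+t\in\Sigma_r(K)\}.
\end{equation}

We use the following result. Let $\mathcal Q_r$ be the set of polynomials $\sigma_0+\sum_{i=1}^n(1-x_i^2)\sigma_i$ with $\sigma_0\in\Sigma_r$ and $\sigma_1,\dots,\sigma_n\in\Sigma_{r-1}$.

\begin{thm}[{\cite[Theorems 2.10 and 2.17]{BGH}}]\label{cube}
\leavevmode
\begin{enumerate}
\item[(i)] There are $C$ and $r_0$, depending only on $n$ and $d$, such that every $p\in\R[\x]_d$ that is nonnegative on $[-1,1]^n$ satisfies $p+Cr^{-4}\max_{[-1,1]^n}p\in\mathcal Q_r$ for $r\ge r_0$.
\item[(ii)] Let $n=4$ and let $\mathrm{CL}=x_1^4+x_2^2x_3^2+x_3^2x_4^2+x_4^2x_2^2-4x_1x_2x_3x_4\ge0$ be the Choi--Lam form. Then $\inf\{\varepsilon\ge0:\mathrm{CL}+\varepsilon\in\mathcal Q_r\}=\Omega(r^{-4})$.
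\end{enumerate}
\end{thm}

A form that is nonnegative on the sphere is nonnegative on the cube, and $1-x_i^2=\sum_{j\ne i}x_j^2$ on the sphere. So for such forms $p$ of degree $d$ and $r\ge r_0$,
\begin{equation}\label{quartic}
p+Cr^{-4}\norm p\in\Sigma_r(K).
\end{equation}
This gives \eqref{uniform} with $\kappa=4$. The results of \cite{BGH} are announced there with Lean certificates in place of written proofs. If one uses \cite{FF} instead, then Theorem~\ref{SDPthm} below holds for $d\le2n$ with $2$ in place of $4$.

To study individual instances, we compare membership in $\Sigma_r(K)$ with a local condition of bounded degree. For positive integers $D,k$ and real $s\ge1$, we say that $p$ has \emph{property $P_{D,k}(s)$} if for each $\x\in K$ there is $\sigma_\x\in\Sigma_D$ with
\[
|p(\z)-\sigma_\x(\z)|\le s^{-k}\qquad\text{for all $\z\in K$ with }\norm{\z-\x}_2\le1/s.
\]
For $p\in\R[\x]_d$ this condition is semialgebraic in $(p,s)$. In the next two lemmas, $D$, $k$, $R>0$ and $\eta\in(0,1)$ are fixed, and $r$ is sufficiently large in terms of these parameters, $n$ and $d$.

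\begin{lemma}\label{localize}
Suppose $\eta(D+1)>k(1+\eta)$. Then every $p\in\Sigma_r(K)$ with $\norm p\le R$ has property $P_{D,k}(r^{1+\eta})$.
\end{lemma}

\begin{proof}
Write $p=\norm G_2^2$ on $K$, where $G$ is a vector of polynomials of degree at most $r$. The even and odd parts of $G$ have norm at most $\sqrt R$ on $K$. After homogenizing them with powers of $\norm\x_2^2$, we may assume that they are vectors of forms, of degrees $r$ and $r-1$ in some order. By Banach's theorem \cite{Banach}, a real form and its symmetric multilinear form have the same supremum norm on the Euclidean unit ball. Apply this to the scalar products of the two parts with unit vectors. It follows that the $j$-th derivative of $G$ in any unit direction has norm at most $2\sqrt R\,r^j$ on the unit ball.

Let $G_\x$ be the Taylor polynomial of $G$ at $\x$ of degree $D$. If $\z\in K$ and $\norm{\z-\x}_2\le r^{-1-\eta}$, then $\norm{G(\z)-G_\x(\z)}_2\le2\sqrt R\,r^{-\eta(D+1)}$. Hence $\sigma_\x=\norm{G_\x}_2^2$ satisfies
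\[
|p(\z)-\sigma_\x(\z)|\le8R\,r^{-\eta(D+1)}\le r^{-k(1+\eta)}.\qedhere
\]
\end{proof}

For the converse we glue the local certificates with a squared kernel, as in the kernel method of \cite{FF}. The kernel is a Chebyshev needle polynomial, cf.\ \cite{SL}. Gluing local sums of squares is also a step in \cite{BR}.

\begin{lemma}\label{glue}
Let $p\in\R[\x]_d$ with $\norm p\le R$ have property $P_{D,k}(s)$ for $s=r^{1-\eta}$. Then $L(p)\ge-2(r+1)^{n/2}s^{-k}$ for all $L\in\LL_r$.
\end{lemma}

\begin{proof}
Let $N=\lfloor r/4\rfloor$ and $\varphi(\zeta)=T_N(\zeta+1/(2s^2))$, where $T_N$ is the Chebyshev polynomial. For $\x,\z\in K$ we have
\[
|\varphi(\x^T\z)|\le1\ \text{ if }\norm{\z-\x}_2\ge\frac1s,\qquad
\varphi(\x^T\z)\ge\cosh\frac N{2s}\ \text{ if }\norm{\z-\x}_2\le\frac1{2s}.
\]
Let $I$ be the mean of $\varphi(\x^T\z)^2$ over $\x\in K$. It does not depend on $\z\in K$, and $I\ge s^{1-n}\exp(N/s)/C$ grows faster than any power of $r$. By Tchakaloff's theorem, there is a cubature rule of degree $2N$ for the uniform probability measure, with nodes $\x_j\in K$ and weights $\omega_j>0$. Set
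\[
\sigma(\z)=\frac1I\sum_j\omega_j\,\varphi(\x_j^T\z)^2\,\sigma_{\x_j}(\z)\in\Sigma_{N+D}.
\]
On a great circle through $\x$, the function $\sigma_\x$ is a trigonometric polynomial of degree at most $2D$, bounded by $R+1$ on an arc of length $2/s$. Interpolation at $4D+1$ equally spaced points of this arc gives $\norm{\sigma_\x}\le Cs^{4D}$. We have $\sum_j\omega_j\varphi(\x_j^T\z)^2=I$ on $K$. Separating the nodes within distance $1/s$ of $\z$ from the others, we obtain
\[
\norm{p-\sigma}\le s^{-k}+Cs^{4D}/I\le2s^{-k}.
\]

Now $L(\sigma)\ge0$ and $p-\sigma\in\R[\x]_r$. So it suffices to show $|L(u)|\le(r+1)^{n/2}\norm u$ for all $u\in\R[\x]_r$. Scale $u$ to have mean square one on $K$, so that $\norm u\ge1$. Extend it to an orthonormal basis of the space $\R[\x]_r|_K$. By rotation invariance, the squares of the basis elements sum on $K$ to the dimension of this space, which is at most $(r+1)^n$. The Cauchy--Schwarz inequality then gives $L(u)^2\le L(u^2)\le(r+1)^n$.
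\end{proof}

\begin{thm}\label{SDPthm}
Let $K=\Sph$ and let \eqref{primal} be feasible.
\begin{enumerate}
\item[(a)] We have $e_r=O\big(r^{-4(12d)^{-mn}}\big)$.
\item[(b)] If \eqref{slater} holds, then either $e_r$ decays faster than every power of $r$, or $e_r=r^{-\theta+o(1)}$ for some real $\theta\ge4$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (a) follows from \eqref{quartic} and Lemma~\ref{transfer}. For (b), let $\theta_-$ and $\theta_+$ be the lower and upper limits of $-\log e_r/\log r$, where $-\log0=\infty$. Lemma~\ref{transfer} gives $\theta_-\ge4$, and we may assume $\theta_-<\infty$. Fix $\eta\in(0,1)$. Choose $k$ with $k(1-\eta)-n/2>\theta_-$, and then $D$ as in Lemma~\ref{localize}. Define the nonnegative semialgebraic function
\[
E(s)=\val-\sup\{y^Tb-t:\ (y,t)\in\mathcal Y,\ f_y+t\text{ has property }P_{D,k}(s)\},
\]
with $E(s)=1$ if there is no such pair.

Since $\mathcal Y$ is compact, $\norm{f_y+t}\le R$ on $\mathcal Y$ for some $R$. For large $r$, all nearly optimal pairs in \eqref{sdpdual} lie in $\mathcal Y$, so Lemma~\ref{localize} applies to them. On the other hand, a feasible $L$ in \eqref{relax} satisfies $L(f_0)\ge y^Tb-t+L(f_y+t)$, and Lemma~\ref{glue} bounds the last term. Together these give, for large $r$,
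\[
E(r^{1+\eta})\le e_r\le E(r^{1-\eta})+2(r+1)^{n/2}r^{-k(1-\eta)}.
\]
By the right inequality and the choice of $k$, the function $E$ is not eventually zero, and its exponent $\lambda$ in Theorem~\ref{puiseux} satisfies $(1-\eta)\lambda\le\theta_-$. The left inequality gives $\theta_+\le(1+\eta)\lambda\le\frac{1+\eta}{1-\eta}\theta_-$. Letting $\eta\to0$ shows that $\theta_+=\theta_-$.
\end{proof}

\section{Range of the orders of convergence}\label{examples}

We treat both hierarchies together. The polynomials below need not be homogeneous, but they have only terms of even degree. Homogenizing them with $\sum_ix_i$ or $\norm\x_2^2$ changes neither the GMP nor its relaxations. We always take $b=0$, so the zero measure is feasible.

On the simplex let $\nu=2$, $g(\w)=(w_1-w_2)^2$ and $\w^*=(\frac12,\frac12)$. On the sphere let $\nu=5$, $g(\w)=\mathrm{CL}(w_1,\dots,w_4)$ and $\w^*=(0,0,0,0,1)$. In both cases $g\ge0$ and $g(\w^*)=0$. Let $L^*$ minimize $L(g)$ over the set $\LL_r$ in the $\nu$ variables $\w$, and put $\gamma_r=-L^*(g)$.

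\begin{lemma}\label{seed}
We have $\gamma_r=\Theta(r^{-\kappa})$.
\end{lemma}

\begin{proof}
On the simplex $L_\alpha(g)=((\alpha_1-\alpha_2)^2-r)/(r)_2$, so $\gamma_r$ is $1/r$ or $1/(r-1)$. On the sphere, the upper bound follows from \eqref{quartic}. For the lower bound, suppose $g+t\in\Sigma_r(\mathcal S^4)$. Averaging over the sign of $w_5$ gives a polynomial identity $\mathrm{CL}+t=\sigma_0+(1-\sum_{i\le4}w_i^2)\sigma_1$ in four variables, with $\sigma_0\in\Sigma_r$ and $\sigma_1\in\Sigma_{r-1}$. Substituting $w_i=x_i/2$ yields $\mathrm{CL}+16t\in\mathcal Q_r$. Now apply Theorem~\ref{cube}(ii) and \eqref{sdpdual}.
\end{proof}

Let $n>\nu$. For $\xi\in\R_+^{n-\nu}$ with $|\xi|<1$, put $\lambda=1-|\xi|$ on the simplex and $\lambda=(1-\norm\xi_2^2)^{1/2}$ on the sphere. Directly from the definitions, the functionals
\[
L^*_\xi(p)=L^*\big(p(\lambda\w,\xi)\big),\qquad \delta_\xi(p)=p(\lambda\w^*,\xi)
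\]
belong to the set $\LL_r$ in $n$ variables. Part (b) of the next theorem iterates a standard example of a large \L ojasiewicz exponent, see \cite{Kollar}, in the manner of Sturm's example for SDPs \cite{Sturm}.

\begin{thm}\label{range}
The following hold both on the simplex and on the sphere.
\begin{enumerate}
\item[(a)] For every rational $\theta>0$ there is an instance with $n=\nu+1$, $m\le1$ and $e_r=\Theta(r^{-\theta})$.
\item[(b)] Let $d\ge4$, $m\ge1$, $N=n-m-\nu\ge1$ and $k=\lfloor d/2\rfloor-1$. There is an instance with $e_r=\Omega\big(r^{-\kappa/(2k^N)^m}\big)$.
\end{enumerate}
\end{thm}

\begin{proof}
Throughout, $r$ is large. For (a) we use the variables $(\w,x)$.

If $\theta\le\kappa$, write $\theta=\kappa i/j$ with integers $1\le i\le j$. Take $f_0=-x^{2i}$ and $f_1=g+x^{2j}$, so that $\val=0$. For $\xi=\gamma_r^{1/(2j)}$, the functional $(L_0^*+\delta_\xi)/2$ is feasible. Hence $e_r\ge\gamma_r^{i/j}/2$. Conversely, for any feasible $L$, the measure of Lemma~\ref{transfer} satisfies $\int x^{2j}\dd\mu=O(r^{-\kappa})$. H\"older's inequality then gives $L(x^{2i})=O(r^{-\theta})$.

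If $\theta>\kappa$, write $\theta=\kappa j/(j-i)$ with integers $1\le i<j$. Take $m=0$ and $f_0=x^{2i}g+x^{2j}$, so that $\val=0$. For $\xi^{2(j-i)}=\gamma_r/4$ we have $L_\xi^*(f_0)\le-\xi^{2i}\gamma_r/4$, whence $e_r=\Omega(r^{-\theta})$. For the upper bound, note that for every $C$ there is $C'$ with
\begin{equation}\label{young}
x^{2j}-Cr^{-\kappa}x^{2i}+C'r^{-\theta}\ge0\qquad\forall x\in\R.
\end{equation}
This univariate polynomial is therefore a sum of squares. On the sphere, $x^{2i}(g+Cr^{-4})\in\Sigma_r(K)$ by \eqref{quartic}, and adding the two gives $f_0+C'r^{-\theta}\in\Sigma_r(K)$. On the simplex, for $\alpha=(\alpha_1,\alpha_2,a)$,
\[
L_\alpha(f_0)=\frac{(a)_{2j}}{(r)_{2j}}+\frac{(a)_{2i}\big((\alpha_1-\alpha_2)^2-\alpha_1-\alpha_2\big)}{(r)_{2i+2}}
\ge\Big(\frac a{2r}\Big)^{2j}-\frac C{r^{2j}}-\frac Cr\Big(\frac a{2r}\Big)^{2i}.
\]
As $\theta\le2j$, inequality \eqref{young} and Lemma~\ref{vertices} give $e_r=O(r^{-\theta})$.

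For (b) we use the variables $(\w,u_1,\dots,u_m,x_1,\dots,x_N)$ and the forms
\[
P_j=4^ku_j^2\Big(x_N^{2k}+\sum_{i=1}^{N-1}\big(u_j^{k-1}x_{i+1}-x_i^k\big)^2\Big)\qquad(j\in[m])
\]
of degree $2k+2\le d$. Let
\[
f_0=-u_mx_1,\qquad f_1=P_1+g,\qquad f_j=P_j-u_{j-1}x_1\quad(2\le j\le m).
\]
If $P_j=0$, then $u_jx_1=0$. By induction on $j$, every feasible measure satisfies $u_jx_1=0$ almost everywhere, so $\val=0$.

Put $B=2k^N$ and $\tau_j=(4\gamma_r)^{1/B^j}$. Let $\xi_j$ be the point with $u_j=\frac12$, $u_i=0$ for $i\ne j$, and $(x_1,\dots,x_N)=\frac12(\tau_j,\tau_j^k,\dots,\tau_j^{k^{N-1}})$. At $\xi_j$ we have $P_j=\tau_j^B/4$ and $u_jx_1=\tau_j/4$, while $P_i=u_ix_1=0$ for $i\neq j$. Hence $(L_0^*+\sum_j\delta_{\xi_j})/(m+1)$ is feasible, with objective value $-\tau_m/(4(m+1))$. Lemma~\ref{seed} completes the proof.
\end{proof}

In particular, the rates of \cite{KdK} are false without dual attainment. More precisely, let $\theta^*$ be the supremum of all $\theta$ such that $e_r=O(r^{-\theta})$ for every feasible instance with parameters $n,d,m$. In the range of part (b), Theorems \ref{LPthm}, \ref{SDPthm} and \ref{range} give
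\[
\kappa\,(12d)^{-mn}\le\theta^*\le\kappa\,\big(\lfloor d/2\rfloor-1\big)^{-m(n-m-\nu)}.
\]
Thus $\theta^*=d^{-(1+o(1))mn}$ as $d\to\infty$ and $n/m\to\infty$.

We finish this section by showing that the pure power law \eqref{law} does not carry over to the sphere. For a tuple $\mathbf g$ of polynomials, let $\mathcal T(\mathbf g)_k$ be its preordering truncated at degree $2k$. We use \cite[Theorems 2.6 and 2.8]{BGH}. If $\{\mathbf g\ge0\}$ is compact and nonempty and $p\ge0$ on it, then
\[
\inf\{\varepsilon\ge0:p+\varepsilon\in\mathcal T(\mathbf g)_k\}=O(\log^2k/k^2).
\]
For $p=X_2$, $g_1=X_2(X_1^2+X_2^2)$ and $g_2=1-X_1^2-X_2^2$, this infimum is also $\Omega(\log^2k/k^2)$.

\begin{prop}\label{logexample}
There is an instance on $\mathcal S^4$ with $m=1$ and $e_r=\Theta(\log^2r/r^2)$.
\end{prop}

\begin{proof}
Let $h_1=x_5x_3^2-x_2(x_1^2+x_2^2)$ and $h_2=4x_5^2-1$. Take $f_0=x_2x_5$ and $f_1=h_1^2+h_2^2$. We have $f_0\ge0$ where $f_1=0$, so $\val=0$. A feasible $L$ satisfies $L(h_i^2)=0$, and hence $L(h_iu)=0$ for all $u\in\R[\x]_r$ by Cauchy--Schwarz. The quoted upper bound, with $\mathbf g=(\pm h_1,\pm h_2,\pm(1-\norm\x_2^2))$ and $k=\lfloor r/2\rfloor$, gives $e_r=O(\log^2r/r^2)$.

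Conversely, let $f_y+t\in\Sigma_r(K)$ and put $g_3=3-X_1^2-X_2^2-g_1$. On the nonempty open set where $g_1,g_3>0$, the four points $\frac12(X_1,X_2,\pm\sqrt{g_1},\pm\sqrt{g_3},1)$ lie on $K$ and are zeros of $f_1$. Averaging the certificate over them gives a polynomial identity
\[
X_2/4+t=\sigma_0+\sigma_1g_1+\sigma_2g_3+\sigma_3g_1g_3,
\]
with sums of squares $\sigma_i$ and terms of degree at most $3r$. Since $g_3\ge1$ on $\{g_1,g_2\ge0\}$, Schm\"udgen's theorem puts $g_3$ in the preordering of $(g_1,g_2)$. So $X_2+4t\in\mathcal T(g_1,g_2)_{2r}$ for large $r$. The quoted lower bound and \eqref{sdpdual} give $e_r=\Omega(\log^2r/r^2)$.
\end{proof}

\section{Concluding remarks}\label{conclusion}

We return to the simplex and to the $O(1/r)$ estimate of \cite{KdK}. Under the interior condition, its best asymptotic constant can be identified. The proof combines \eqref{expansion} with the $O(1/r^2)$ accuracy of grid search \cite{dKLSV} and the usual perturbation argument for saddle values, cf.\ \cite{BS}.

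\begin{prop}\label{constant}
Let $K=\Delta_{n-1}$ and assume \eqref{slater}. Let $P^*$ be the set of optimal measures, and $Y^*$ the set of $y$ that occur in optimal solutions of \eqref{dual}. Then
\[
\lim_{r\to\infty}r\,e_r=\min_{y\in Y^*}\max_{\mu\in P^*}\int_K\mathcal Af_y\dd\mu.
\]
\end{prop}

\begin{proof}
By LP duality and Lemma~\ref{vertices}, $\underline f^{(r)}=\max_y\big(y^Tb+\min\{0,\min_\alpha L_\alpha(f_y)\}\big)$. For large $r$, each maximizer extends to a pair in $\mathcal Y$. We may thus restrict $y$ to a fixed closed ball $B$ that contains $Y^*$ in its interior.

Every $\x\in K$ is a convex combination of grid points $\alpha/r\in K$ with $|\alpha_i-rx_i|\le1$ for all $i$. By Taylor's formula, the minima of $f_y-\mathcal Af_y/r$ over the grid and over $K$ therefore differ by $O(r^{-2})$, uniformly on $B$. Write $\Psi(y,\mu)=\int\mathcal Af_y\dd\mu$. Then \eqref{expansion} gives $\underline f^{(r)}=V(1/r)+O(r^{-2})$, where
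\[
V(h)=\max_{y\in B}\ \min_{\mu(K)\le1}\Big(y^Tb+\int f_y\dd\mu-h\Psi(y,\mu)\Big).
\]
For $h=0$ the value is $\val$, and the set of saddle points is $Y^*\times P^*$. Let $(y_h,\mu_h)$ be a saddle point for $h>0$. The saddle point inequalities yield
\[
\Psi(y_h,\mu)\le\frac{\val-V(h)}h\le\Psi(y,\mu_h)\qquad\forall(y,\mu)\in Y^*\times P^*.
\]
As $h\to0$, all weak cluster points of $(y_h,\mu_h)$ lie in $Y^*\times P^*$. So every limit point of the middle term lies between $\max_{P^*}\min_{Y^*}\Psi$ and $\min_{Y^*}\max_{P^*}\Psi$. These two numbers agree by the minimax theorem.
\end{proof}

If this limit is positive, it is the constant $c$ in \eqref{law}, and $\theta=1$. If it is zero, Theorem~\ref{LPthm} shows that the hierarchy either terminates or has a rational order $\theta>1$.

Our results are asymptotic in $r$: without a dual optimal solution we give explicit exponents, but no explicit constants. On the sphere, we do not know whether the order in Theorem~\ref{SDPthm}(b) is always rational, or whether it exists without condition \eqref{slater}.

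\end{document}
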